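\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\lqqd}{\hfill $\square$\par\medskip}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\C}{{\mathcal{C}}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{On the Singleton bound for group codes over an arbitrary finite group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group code of length $n$ over a finite group $G$ is a subgroup $\C$ of $G^n$. If its minimum distance is $d$, the Singleton bound gives $\log|\C|\leq (n-d+1)\log|G|$. When $G$ is not abelian, commutators of codewords force words of low weight, and a part of the alphabet cannot carry protected information.

In this work we measure the usable part by a number $\rho(G)$, the largest value of $\int_0^1\log|H_t|\,dt$ over decreasing families of subgroups with $[H_s,H_t]\leq H_{s+t}$ and $H_t=1$ for $t>1$. For every finite group we prove that
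\[
\log|\C|\leq (n-d+b)\,\rho(G)\qquad\mbox{whenever } d\geq b,
\]
where $b$ is an explicit constant depending only on $G$, equal to the nilpotency class when $G$ is nilpotent. If no prime smaller than $n$ divides $|G|$, there are codes with $\log|\C|\geq(n-d+1)\rho(G)$. If the Sylow subgroups of $G$ have class at most two, then for each $d\geq b$ the supremum of the rates of all group codes of distance at least $d$ is exactly $\rho(G)$. We also show that a controllable time-invariant encoder which produces a non-abelian code has a free distance bounded in terms of its output group, whatever its number of states.
\end{abstract}

\textbf{keywords}
Group Code, Non-abelian Group, Singleton Bound, Filtration, Control.

\section{Introduction}

Group codes extend linear codes to alphabets which are only groups, such as the symmetry groups of signal sets for the Gaussian channel. As for any error correcting code, the first question about them is how much information they can carry with a given protection. For an alphabet $G$, length $n$ and minimum Hamming distance $d$, the Singleton bound \cite{singleton} says that
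\begin{equation}\label{eq:singleton}
\log|\C|\leq (n-d+1)\log|G|.
\end{equation}
Over $G=\Z_p$ the factor $\log|G|$ is the right one in two senses. Reed--Solomon codes attain (\ref{eq:singleton}) when $n\leq p$, and for each fixed $d$ there are long codes with rate as close to $\log|G|$ as we wish.

Group codes with memory are produced by wide-sense homomorphic encoders (WSHE) \cite{loeliger}. Arpasi \cite{arpasi} studied those with abelian branch group and information group $\Z_p$, and found that controllability forces the state group to be $\Z_p^j$, as in an ordinary convolutional encoder. Behind that work is the question of what can be obtained from more general groups, in particular from non-abelian ones. Here we study its quantitative form: given the alphabet $G$, how large can the information group be if the distance is not to be small?

Abelian alphabets are well understood, including the capacity of their group codes on symmetric channels \cite{como}. For non-abelian $G$, Forney \cite{forney} proved that a code with $|G|^k$ words, $k\leq n/2$, has $d\leq n-2k+2$ under a hypothesis on its information sets, and Interlando, Palazzo and Elia \cite{interlando} showed that systematic codes are asymptotically bad. These negative results are still the ones recorded in the handbook \cite{handbook}. They do not determine what an arbitrary subgroup of $G^n$ can do, since such a subgroup need not have an information set. The closest relative of our theorem belongs to the theory of linear codes. Randriambololona \cite{product} proved that the componentwise product of $t\geq 2$ linear codes with full support and dimensions $k_i$ has distance at most $\max(t-1,\,n+t-\sum k_i)$. There the factors are given and each symbol is one element of a field. In a group code the factors have to be found, and they may occupy different parts of the alphabet at different positions.

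In this paper we will replace $\log|G|$ in (\ref{eq:singleton}) by an invariant $\rho(G)$ which can be computed from the subgroups of $G$ by linear programming. Throughout, $G$ is a non-trivial finite group, logarithms have base $2$, $c$ is the largest nilpotency class of a Sylow subgroup of $G$, and
\begin{equation}\label{eq:b}
b=\begin{cases} c & \mbox{if $G$ is nilpotent},\\ \lceil c\,(1+\log^2|G|)\rceil & \mbox{otherwise}.\end{cases}
\end{equation}
The work has the following parts.\\
\underline{Section 2} defines $\rho(G)$ and shows how the filtrations which define it produce group codes.\\
\underline{Section 3} deals with controllable WSHEs. It shows that memory alone cannot give a large distance to a non-abelian code, and it relates a WSHE to its block subcodes.\\
\underline{Section 4} contains the main contribution, which is the upper bound. Together with the constructions it gives the following results.
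\begin{itemize}
\item Every subgroup $\C\leq G^n$ with minimum distance $d\geq b$ satisfies $\log|\C|\leq(n-d+b)\rho(G)$. For abelian $G$ this is (\ref{eq:singleton}).
\item If no prime smaller than $n$ divides $|G|$, the bound is attained up to the additive constant $(b-1)\rho(G)$.
\item If $c\leq 2$ and $d\geq b$, the supremum of the rates of the group codes of distance at least $d$ is exactly $\rho(G)$. In this case $\rho(G)$ is the maximum of $\frac12\log(|H||Z(H)|)$ over the nilpotent subgroups $H$ of $G$.
\item If $G$ has prime exponent $p$ and class $c<p$, the best asymptotic rate at relative distance $\delta$ is $(1-\delta-O(c/\log p))\rho(G)$.
\item On a Gaussian channel, group codes of rate greater than $\rho(G)$ have a block error probability bounded away from zero. For non-abelian $G$ we have $\rho(G)\leq\log|G|-1$.
\end{itemize}
The number $\rho(G)$ can exceed $\log|A|$ for every abelian subgroup $A$ of $G$, so the optimal codes can be truly non-abelian. For a fixed group with $c\geq 3$ we do not prove that $\rho(G)$ is always approached by codes of arbitrarily large distance.

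\section{Filtrations and Group Codes}

We write $1$ for the neutral element and for the trivial subgroup, $Z(H)$ for the center of $H$, and $\gamma_i(H)$ for its lower central series. Commutators of subgroups are left-normed: $[A_1]=A_1$ and $[A_1,\dots,A_k]=[[A_1,\dots,A_{k-1}],A_k]$. Normal subgroups $A,B,M$ of a group satisfy \cite[Chapter 4]{isaacs}
\begin{equation}\label{eq:comm}
\begin{gathered}
{[A,B]}\leq A\cap B,\qquad [AB,M]=[A,M][B,M],\\
{[A,[B,M]]}\leq [A,B,M]\,[A,M,B].
\end{gathered}
\end{equation}
A finite nilpotent group is the direct product of its Sylow subgroups. Hence every nilpotent subgroup of $G$ has class at most $c$.

\begin{definition}
A \textbf{group code} of length $n$ over $G$ is a subgroup $\C\leq G^n$. Its rate is $\frac1n\log|\C|$. The weight of a word is the number of its components different from $1$. The minimum distance of $\C\neq 1$ is the least weight of a non-trivial codeword. \lqqd
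\end{definition}

\begin{definition}\label{def:filtration}
A \textbf{filtration} in $G$ is a family $(H_t)_{t>0}$ of subgroups of $G$, indexed by the positive real numbers, such that
\[
H_t\leq H_s \mbox{ for } s\leq t,\qquad [H_s,H_t]\leq H_{s+t},\qquad H_t=1 \mbox{ for } t>1 .
\]
Its \textbf{volume} is $\int_0^\infty\log|H_t|\,dt$. We denote by $\rho(G)$ the largest volume of a filtration in $G$. \lqqd
\end{definition}

The commutator condition is Lazard's \cite{lazard}. The largest member $H=\bigcup_t H_t$ is nilpotent, and each $H_t$ is normal in it. We do not require that $H=G$.

To see that the largest volume exists, let $A_1>\dots>A_r>A_{r+1}=1$ be the members of a filtration and put $w_i=\sup\{t\;;\;A_i\leq H_t\}$ for $i\leq r$. The volume is $\sum_i w_i\log[A_i:A_{i+1}]$. We have $0\leq w_1\leq\dots\leq w_r\leq1$. Also $w_i+w_j\leq w_l$ whenever $[A_i,A_j]\neq1$ and $A_l$ is the smallest member containing $[A_i,A_j]$. Conversely, for any chain of subgroups, a solution of these inequalities defines a filtration: take for $H_t$ the largest $A_i$ with $w_i\geq t$, or $1$ if there is none. Thus $\rho(G)$ is the maximum of finitely many linear programs.

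\begin{lemma}\label{lem:generate}
Let $\{A_i\}_{i\in I}$ be normal subgroups of a group $G'\leq G$, with weights $w_i\geq0$. Suppose that $w_{i_1}+\dots+w_{i_k}\leq 1$ whenever $k\geq1$ and $[A_{i_1},\dots,A_{i_k}]\neq1$. Then there is a filtration with $A_i\leq H_t$ for $0<t\leq w_i$, whose members are normal in $G'$ and lie in the product of the $A_i$.
\end{lemma}
\textbf{Proof.-} Give to $[A_{i_1},\dots,A_{i_k}]$ the weight $w_{i_1}+\dots+w_{i_k}$, and let $H_t$ be the product of all these commutators of weight at least $t$. By (\ref{eq:comm}) it is enough to show the following: if $A$ and $B$ are such commutators, of weights $w$ and $w'$, then $[A,B]$ lies in a product of such commutators of weight $w+w'$. This is clear if $B$ has length one. If $B=[B',A_i]$, then $[A,B]\leq[[A,B'],A_i]\,[[A,A_i],B']$, and we apply induction on the length of $B$. \lqqd

\begin{lemma}\label{lem:center}
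For $H\leq G$ put $\mu(H)=\frac12\log(|H||Z(H)|)$. Then
\[
\max\{\mu(H)\;;\;H \mbox{ has class at most } 2\}\leq\rho(G)\leq\max\{\mu(H)\;;\;H \mbox{ is nilpotent}\}.
\]
In particular $\rho(G)=\log|G|$ if $G$ is abelian, and $\rho(G)\leq\log|G|-1$ otherwise. If $G$ is nilpotent, then $\rho(G)\geq\frac1c\log|G|$.
\end{lemma}
\textbf{Proof.-} For the lower bound take $H_t=H$ on $(0,\frac12]$ and $H_t=Z(H)$ on $(\frac12,1]$. Now consider any filtration. For all but finitely many $t<\frac12$ there is $\epsilon>0$ with $H_t=H_{t+\epsilon}$. Then $[H_t,H_{1-t}]=1$, so $H_{1-t}\leq Z(H_t)$ and $\log|H_t|+\log|H_{1-t}|\leq2\mu(H_t)$. Integration over $(0,\frac12)$ gives the upper bound.

If $G$ is not abelian, then $[G:Z(G)]\geq4$ and proper subgroups have index at least $2$. Hence $\mu(H)\leq\log|G|-1$ for all $H$. For the last statement take $H_t=\gamma_{\lceil ct\rceil}(G)$. \lqqd

The quantity $|H||Z(H)|$ is a variant of the measure of Chermak and Delgado \cite{chermak}. When $c\leq2$ the two bounds of Lemma \ref{lem:center} coincide.

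\begin{example}\label{ex:small}
The symmetric group of degree $3$ has $\rho=\log3$, the alternating group of degree $5$ has $\rho=\log5$, and the dihedral and quaternion groups of order $8$ have $\rho=2$. In these cases an abelian subgroup is optimal.
\end{example}

\begin{example}
Let $p$ be odd and let $G$ be the free group of exponent $p$ and class $2$ on three generators. Then $|G|=p^6$, $|Z(G)|=p^3$ and $\rho(G)=\frac92\log p$. Two elements which are independent modulo $Z(G)$ do not commute, so abelian subgroups have order at most $p^4$.
\end{example}

\begin{example}
Let $p\geq5$ and let $G$ be the free group of exponent $p$ and class $3$ on two generators. Its lower central factors have orders $p^2,p,p^2$, so $H_t=\gamma_{\lceil3t\rceil}(G)$ has volume $\frac{10}3\log p$. The maximal subgroups are non-abelian, so $\mu(H)\leq3\log p$ for every proper subgroup $H$. Thus subgroups of class at most two do not determine $\rho$ in general.
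\end{example}

\subsection{Group codes generated by filtrations}

In the three constructions below, the elements of $H_t$ serve as coefficients of functions whose degree is a fraction $t$ of the largest degree allowed. A commutator multiplies the functions, and this is matched by the condition $[H_s,H_t]\leq H_{s+t}$.

For the first construction we use a theorem of Lazard \cite{lazard}, see also \cite[Section 1 and Appendix A]{greentao}. If $G_0\geq G_1\geq\dots$ are groups with $[G_i,G_j]\leq G_{i+j}$ and $G_k=1$, then the sequences
\begin{equation}\label{eq:poly}
g(x)=g_0\,g_1^{\binom x1}\cdots g_{k-1}^{\binom x{k-1}},\qquad g_i\in G_i,\quad x\in\Z,
\end{equation}
form a group under pointwise multiplication. It is often stated with $G_0=G_1$. The general case follows because $G_0$ normalizes each $G_i$.

\begin{theorem}\label{theo:rs}
Let $(H_t)$ be a filtration in $G$ with volume $v$ and largest member $H$. If $1\leq d\leq n$ and no prime smaller than $n$ divides $|H|$, then there is a code $\C\leq G^n$ with distance at least $d$ and $\log|\C|\geq(n-d+1)v$.
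\end{theorem}
\textbf{Proof.-} Put $k=n-d+1$ and $G_i=\bigcup_{t>i/k}H_t$. Let $\C$ consist of the words $(g(0),\dots,g(n-1))$ given by (\ref{eq:poly}). The values $g(0),\dots,g(i)$ determine $g_0,\dots,g_i$. Hence $\log|\C|=\sum_{i<k}\log|G_i|\geq kv$.

Suppose that $g(x)=1$ at $k$ points $x_1<\dots<x_k$ of $\{0,\dots,n-1\}$, and that all the $g_i$ lie in $\gamma_a(H)$. In the abelian group $\gamma_a(H)/\gamma_{a+1}(H)$ we get the $k$ equations $\sum_i\binom{x_u}{i}g_i=0$. Their determinant is the non-zero integer $\prod_{u<u'}(x_{u'}-x_u)/\prod_{i<k}i!$, whose prime factors are smaller than $n$. So all the $g_i$ lie in $\gamma_{a+1}(H)$, and by induction they are trivial. Therefore a non-trivial codeword has weight at least $n-k+1=d$. \lqqd

The second construction has no restriction on the primes. It is an analogue of the Reed--Muller codes, known in ergodic theory as the cube group of Host and Kra \cite{hostkra}.

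\begin{theorem}\label{theo:rm}
Let $H$ have class at most $2$. For every $d$ and every $\epsilon>0$ there is a group code over $H$ with distance at least $d$ and rate at least $\mu(H)-\epsilon$.
\end{theorem}
\textbf{Proof.-} Fix $r\geq1$. Put $G_i=H$ for $i\leq r$, $G_i=Z(H)$ for $r<i\leq2r$, and $G_i=1$ for $i>2r$. Then $[G_i,G_j]\leq G_{i+j}$. Index the positions by the subsets of $\{1,\dots,m\}$. For such a subset $I$, let $g^I$ be the word equal to $g$ at the subsets containing $I$ and to $1$ elsewhere. For $a\geq0$ let $R(m,a)$ be generated by all the $g^I$ with $g\in G_{|I|+a}$.

Since $[g^I,h^J]=[g,h]^{I\cup J}$, the group $R(m,a+1)$ is normal in $R(m,a)$. Hence the words $(\bm x,\bm x\bm y)$ with $\bm x\in R(m-1,a)$ and $\bm y\in R(m-1,a+1)$ form a group. If we list first the subsets which do not contain $m$, this group contains the generators of $R(m,a)$. The weight of $(\bm x,\bm x\bm y)$ is at least that of $\bm y$, and it is twice that of $\bm x$ if $\bm y=1$. By induction on $m$, starting from $R(0,a)=G_a$, the non-trivial words of $R(m,a)$ have weight at least $2^{m+a-2r}$.

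Take $m=2r+\lceil\log d\rceil$, so that $R(m,0)$ has distance at least $d$. Consider the products $\prod_I (g_I)^I$ with $g_I\in G_{|I|}$, in a fixed order of non-decreasing $|I|$. They are distinct, because $g_I$ is determined by the component at $I$ and the earlier coefficients. So the rate is at least $2^{-m}\sum_I\log|G_{|I|}|$. When $r\rightarrow\infty$, the fraction of the sets with $|I|\leq r$ tends to $\frac12$ and the fraction with $|I|\leq2r$ tends to $1$. Thus this lower bound tends to $\mu(H)$. \lqqd

The third construction gives linear distance, by the method of \cite{tvz}. For $0<\delta<1$ let $\alpha_G(\delta)$ be the upper limit, as $n\rightarrow\infty$, of the largest rate of a code in $G^n$ with distance at least $\delta n$. Let $A(p)$ be the upper limit, as the genus grows, of the largest ratio between the number of rational points and the genus of a curve over $\F_p$. Serre \cite{serre} proved that $A(p)\geq\kappa\log p$ for an absolute constant $\kappa>0$.

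\begin{theorem}\label{theo:ag}
If $G$ has prime exponent $p$ and class $c<p$, then
\[
\alpha_G(\delta)\geq\Big(1-\delta-\frac c{A(p)}\Big)\rho(G).
\]
\end{theorem}
\textbf{Proof.-} The Lazard correspondence \cite{lazard}, \cite[Chapter 10]{khukhro} identifies $G$ with a Lie algebra over $\F_p$, the group law being the Baker--Campbell--Hausdorff formula. Subgroups correspond to subalgebras, and commutators of normal subgroups correspond to brackets of ideals.

Take a filtration of volume $\rho(G)$ and a basis $\{a_i\}$ of its largest member which contains a basis of each $H_t$. Put $w_i=\sup\{t\;;\;a_i\in H_t\}$. Then $\sum_iw_i\log p=\rho(G)$, and the Lie bracket of $a_i$ and $a_j$ is a combination of the $a_l$ with $w_l\geq w_i+w_j$.

Take a curve of genus $g$ with rational points $P_0,\dots,P_n$, and put $d=\lceil\delta n\rceil$. Consider the functions which are regular outside $P_0$ and have a pole of order at most $w(n-d)$ there. Let $V_w\leq\F_p^n$ consist of their values at $P_1,\dots,P_n$. Componentwise products of words of $V_w$ and $V_{w'}$ lie in $V_{w+w'}$. For $w\leq1$ the code $V_w$ has distance at least $d$, and dimension at least $w(n-d)-g$ by the Riemann--Roch theorem.

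Therefore $\C=\bigoplus_ia_i\otimes V_{w_i}$ is a subalgebra, hence a subgroup, of $G^n$. It has distance at least $d$, and $\log|\C|\geq(n-d)\rho(G)-g\log|G|$. Let $n/g$ tend to $A(p)$ and use $\log|G|\leq c\rho(G)$ from Lemma \ref{lem:center}. \lqqd

\section{Controllable group codes}

A WSHE \cite{loeliger,arpasi} has an information group $U$, a state group $S$ and an output group $Y$, all finite. Its branches form an extension $U\boxtimes S$ of $U$ by $S$. The branch $(u,s)$ goes from the state $s$ to the state $\nu(u,s)$ and has the label $\omega(u,s)\in Y$. Here $\nu$ and $\omega$ are homomorphisms, $\nu$ is surjective, and a branch is determined by its two states and its label. The code of the WSHE is the shift-invariant subgroup of $Y^\Z$ formed by the label sequences of the bi-infinite paths.

We take $Y=G^n$ and count weights in symbols of $G$. The least weight of a non-trivial codeword is the free distance $d_{\rm free}$.

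\begin{definition}
A WSHE is \textbf{controllable} if from any state there is a path to any other. It is \textbf{non-degenerate} if every finite path from the neutral state to itself whose labels are all trivial consists of trivial branches. \lqqd
\end{definition}

\begin{theorem}\label{theo:memory}
If a controllable WSHE with output group $G^n$ produces a non-abelian code, then $d_{\rm free}\leq n\log[G:Z(G)]$, for any $U$ and $S$.
\end{theorem}
\textbf{Proof.-} By controllability each branch lies on a path which has only finitely many non-trivial branches. So there are codewords $\bm x,\bm y$ of finite weight and times $i,j$ with $[x_i,y_j]\neq1$. Choose such times with $i-j$ as large as possible, and shift $\bm y$ so that this difference becomes $0$. Then $[\bm x,\bm y]$ is a non-trivial codeword, and $x_i$ commutes with $y_j$ whenever $i>j$.

Fix one of the $n$ factors of $G^n$, and denote by $x_i',y_i'\in G$ the components in it. Let $i_1<\dots<i_w$ be the times at which $[x_i',y_i']\neq1$. Let $B_u$ be the centralizer in $G$ of $\{x'_{i_u},\dots,x'_{i_w}\}$, and put $B_{w+1}=G$. The element $y'_{i_u}$ lies in $B_{u+1}$ and not in $B_u$. Thus $Z(G)\leq B_1<\dots<B_{w+1}=G$, and $2^w\leq[G:Z(G)]$. Adding over the $n$ factors bounds the weight of $[\bm x,\bm y]$. \lqqd

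So a controllable WSHE with a non-abelian code of large distance must have many output symbols on each branch. We will bound its information group through the following block codes.

\begin{lemma}\label{lem:block}
Given a non-degenerate WSHE with output group $G^n$ and an integer $h\geq1$, there is a subgroup of $G^{nh}$ with at least $|U|^h/|S|$ elements whose non-trivial words have weight at least $d_{\rm free}$.
\end{lemma}
\textbf{Proof.-} The paths of length $h$ which start at the neutral state form a group of order $|U|^h$, and the final state is a homomorphism from this group to $S$. The labeling is injective on its kernel. Each word obtained in this way extends by trivial labels to a codeword. \lqqd

\section{The Singleton bound for subgroups of $G^n$}

In this section we prove the main result step by step. We first find, inside a code, normal subcodes which fill a fraction at least $t$ of the alphabets they use. We then show that these fractions add up to at most one along any non-trivial commutator. This produces a filtration in $G$ at each position.

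Fix a code $1\neq\C\leq G^n$ whose non-trivial words have weight at least $d$, where $d$ is a positive integer. For subgroups of $\C$, \emph{normal} will mean normal in $\C$. For $D\leq\C$ let $D_j\leq G$ be its projection on the position $j$. The \emph{support} of $D$ is $\{j\;;\;D_j\neq1\}$. Let $Q_j$ be the kernel of the projection $\C\rightarrow\C_j$.

For normal subgroups $E\leq D$, the group $\C$ acts by conjugation on $D/E$ and on $D_j/E_j\cong D/E(D\cap Q_j)$. The composition factors for these actions are chief factors of $\C$. We call \emph{type} of a chief factor its centralizer in $\C$. For a type $K$, let $\ell_K(D/E)$ be the sum of $\log|V|$ over the factors $V$ of type $K$ in a composition series of $D/E$ for this action. Define $\ell_K(D_j/E_j)$ in the same way.

By the Jordan--H\"older theorem for groups with operators, $\ell_K$ is well defined and additive along chains. Its non-zero values are at least $1$. Moreover
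\begin{gather}
\sum_K\ell_K(D/E)=\log[D:E],\qquad \sum_K\ell_K(D_j/E_j)=\log[D_j:E_j],\label{eq:l1}\\
\ell_K(D_j/E_j)=\ell_K\big(D/E(D\cap Q_j)\big)\leq\ell_K(D/E),\label{eq:l2}\\
\ell_K(D)\leq\sum_{j=1}^n\ell_K(D_j).\label{eq:l3}
\end{gather}
For (\ref{eq:l3}), use the chain $D\cap Q_1\cap\dots\cap Q_j$, whose $j$-th factor embeds in $D_j$ as a normal subgroup of $\C_j$. If $\C$ is nilpotent, the only type is $K=\C$ and $\ell_K$ is the logarithm of the order. The reader may keep this case in mind.

\begin{definition}
A normal subgroup $D$ is \textbf{$K$-reduced} if $\ell_K(D/E)>0$ for every normal subgroup $E<D$. For $t\geq0$, it is \textbf{$(K,t)$-dense} if it is $K$-reduced and
\[
\ell_K(D/E)\geq t\sum_{j=1}^n\ell_K(D_j/E_j)
\]
for every normal subgroup $E\leq D$. \lqqd
\end{definition}

For instance, a Reed--Solomon code over $\Z_p$ with length $n$ and dimension $k$ is dense with $t=k/n$.

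\begin{lemma}\label{lem:reduced}
Let $K$ be a type.
\begin{enumerate}
\item A product of $K$-reduced subgroups is $K$-reduced.
\item Each normal subgroup $D$ contains a largest $K$-reduced subgroup $D^\flat$, and $\ell_K(D/D^\flat)=0$.
\item If $D$ is $K$-reduced and $D_j\neq1$, then $\ell_K(D_j)>0$.
\end{enumerate}
\end{lemma}
\textbf{Proof.-}
\begin{enumerate}
\item If $E<DD'$, then one of the factors, say $D$, is not contained in $E$. Hence $\ell_K(DD'/E)\geq\ell_K(DE/E)=\ell_K(D/(D\cap E))>0$.
\item The subgroup $D^\flat$ exists by item 1. A normal subgroup $E\leq D$ which is minimal subject to $\ell_K(D/E)=0$ is $K$-reduced, so it lies in $D^\flat$.
\item Apply the definition to $E=D\cap Q_j$. \lqqd
\end{enumerate}

The next theorem is the central step. Its proof borrows two devices. One is the passage to a subgroup at which an inequality is tight, as in the theory of Brascamp--Lieb inequalities \cite{bcct}. The other is the count of the positive coordinates of a vertex, as in iterative rounding \cite{lrs}.

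\begin{theorem}\label{theo:key}
Let $1\leq k\leq d$, and let $D^i$ be $(K_i,t_i)$-dense for $i=1,\dots,k$. If $[D^1,\dots,D^k]$ is non-trivial and its support has $m$ positions, then
\[
t_1+\dots+t_k\leq1-\frac{d-k}{m}.
\]
\end{theorem}
\textbf{Proof.-} Write $\ell_i=\ell_{K_i}$ and $e=d-k$. Suppose, on the contrary, that $\theta=t_1+\dots+t_k+e/m$ is greater than $1$. The numbers $e$ and $\theta$ stay fixed during the proof.

\underline{A family of polytopes.} Let $(B^1,\dots,B^k)$ be any tuple such that $B^i$ is $K_i$-reduced and $W=[B^1,\dots,B^k]\neq1$. Let $P$ be the support of $W$, so that $|P|\geq d$. Say that a normal subgroup $E\leq B^i$ is \emph{null in place $i$} if the commutator becomes trivial when $B^i$ is replaced by $E$. By (\ref{eq:comm}) and Lemma \ref{lem:reduced}, there is a largest $K_i$-reduced subgroup $N^i$ which is null in place $i$. Clearly $N^i<B^i$.

Consider the polytope in the variables $s_{ij}\geq0$ and $u_j\geq0$, for $1\leq i\leq k$ and $j\in P$, defined by
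\begin{align}
u_j+\sum_{i=1}^ks_{ij}&=\theta\qquad\mbox{for all } j\in P,\label{eq:p1}\\
\sum_{j\in P}u_j&\leq e,\label{eq:p2}\\
\sum_{j\in P}s_{ij}\,\ell_i(B^i_j/E_j)&\leq\ell_i(B^i/E).\label{eq:p3}
\end{align}
Here (\ref{eq:p3}) is imposed for each $i$ and each $K_i$-reduced $E$ with $N^i\leq E<B^i$. It then holds for every normal $E$ with $N^i\leq E\leq B^i$. Indeed $E^\flat$ contains $N^i$, and by (\ref{eq:l2}) neither side changes when $E$ is replaced by $E^\flat$.

The polytope of $(D^1,\dots,D^k)$ contains the point $s_{ij}=t_i$, $u_j=e/m$. Among the tuples with a non-empty polytope, choose $(B^1,\dots,B^k)$ with $\prod_i|B^i|$ minimal. Its polytope is bounded by (\ref{eq:p1}), so we can fix a vertex $(s,u)$.

\underline{Few inequalities are tight.} Suppose that (\ref{eq:p3}) is an equality at $(s,u)$ for some $i$ and some $K_i$-reduced $E$ with $N^i<E<B^i$. Replace $B^i$ by $E$. The new commutator is non-trivial by the maximality of $N^i$, and its support $P'$ lies in $P$. The subgroup $N^i$ does not change, and the other subgroups $N^{i'}$ can only grow. For $N^i\leq E'<E$, subtracting the equality for $E$ from the inequality for $E'$ gives
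\[
\sum_{j\in P}s_{ij}\,\ell_i(E_j/E'_j)\leq\ell_i(E/E').
\]
All terms are non-negative, so the restriction of $(s,u)$ to $P'$ lies in the polytope of the new tuple. This contradicts minimality. Hence, for each $i$, the only defining inequality (\ref{eq:p3}) which can be tight is the one with $E=N^i$.

At a vertex, the positive variables are uniquely determined by the equations and the tight inequalities, once the other variables are set to zero. So there are at most $|P|+k+1$ positive variables. If $e=0$ there are at most $|P|+k$, because then (\ref{eq:p2}) involves no positive variable.

\underline{The support is small.} Let $j\in P$ and $E=N^i(B^i\cap Q_j)$. Since $E_j=N^i_j$, the commutator with $E$ in place $i$ is trivial at the position $j$. Thus $E<B^i$. By (\ref{eq:l2}), and because $B^i$ is reduced,
\begin{equation}\label{eq:local}
\ell_i(B^i_j/N^i_j)=\ell_i\big(B^i/N^i(B^i\cap Q_j)\big)>0 .
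\end{equation}
Then (\ref{eq:p3}), applied to this $E$, gives $s_{ij}\leq1<\theta$. Consequently each equation (\ref{eq:p1}) contains at least two positive variables, unless $u_j=\theta$.

Let $a$ be the number of positions with $u_j=\theta$. There are at least $2|P|-a$ positive variables. If $e=0$, then $a=0$ and we obtain $|P|\leq k=d$. If $e>0$, then $a\theta\leq e$ gives $a\leq e-1$, and we obtain $|P|\leq a+k+1\leq d$. In both cases $|P|=d$.

\underline{The contradiction.} Let $j\in P$. The commutator with $B^i\cap Q_j$ in place $i$ has its support in $P-\{j\}$. This set has fewer than $d$ positions, so that commutator is trivial. Hence $(B^i\cap Q_j)^\flat\leq N^i$, which implies $\ell_i(N^i(B^i\cap Q_j)/N^i)=0$. Now (\ref{eq:local}) becomes
\[
\ell_i(B^i_j/N^i_j)=\ell_i(B^i/N^i)>0\qquad\mbox{for all } j\in P.
\]
So (\ref{eq:p3}) with $E=N^i$ says that $\sum_{j\in P}s_{ij}\leq1$. Adding the equations (\ref{eq:p1}) we get $\theta d\leq e+k=d$, in contradiction with $\theta>1$. \lqqd

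From now on $F$ is the Fitting subgroup of $\C$, that is, its largest nilpotent normal subgroup. It embeds in the product of the nilpotent groups $F_j\leq G$, so it has class at most $c$. The next lemma accounts for all of $F$ by dense subgroups. It is a form of the Harder--Narasimhan filtration, which was developed for linear codes in \cite{hn}.

\begin{lemma}\label{lem:slopes}
For each type $K$ there are $(K,t)$-dense subgroups $D^{K,t}\leq F$, $t\geq0$, which depend on $t$ as a step function, such that $\ell_K(F/D^{K,0})=0$ and
\[
\ell_K(F)=\int_0^\infty\sum_{j=1}^n\ell_K(D^{K,t}_j)\,dt .
\]
\end{lemma}
\textbf{Proof.-} List the normal subgroups $D\leq F$ by non-decreasing order. Let $\varphi(t)$ be the maximum over this list of
\[
\ell_K(D)-t\sum_j\ell_K(D_j),
\]
and let $D^{K,t}$ be the first subgroup which attains it. This is a step function of $t$, because we compare finitely many affine functions. Comparison with a normal subgroup $E\leq D^{K,t}$ gives the inequality in the definition of density. If $\ell_K(D^{K,t}/E)=0$, then $E$ also attains the maximum by (\ref{eq:l2}), so $E=D^{K,t}$. Thus $D^{K,t}$ is $K$-reduced.

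The function $\varphi$ is continuous and piecewise affine, with derivative $-\sum_j\ell_K(D^{K,t}_j)$ outside a finite set. Finally $\varphi(0)=\ell_K(F)$, and $\varphi(t)=0$ for $t\geq1$ by (\ref{eq:l3}). \lqqd

Define the share of the position $j$ as
\begin{equation}\label{eq:share}
v_j=\sum_K\int_0^\infty\ell_K(D^{K,t}_j)\,dt .
\end{equation}
By (\ref{eq:l1}) and Lemma \ref{lem:slopes}, $\log|F|=v_1+\dots+v_n$.

\begin{lemma}\label{lem:share}
Suppose that $d\geq c$.
\begin{enumerate}
\item For each $j$ there is a filtration in $F_j$ of volume at least $v_j$. In particular $v_j\leq\rho(G)$.
\item If $\ell_K(F)>0$ and $T=\{j\;;\;\ell_K(F_j)>0\}$, then
\[
\sum_{j\in T}\big(\rho(G)-v_j\big)\geq\frac{d-c}{c}.
\]
\end{enumerate}
\end{lemma}
\textbf{Proof.-}
\begin{enumerate}
\item For all $K$ and $t$, give the weight $t$ to the normal subgroup $D^{K,t}_j$ of $\C_j$. A non-trivial commutator of $k$ of these groups is the projection of a non-trivial commutator $W$ of the corresponding subgroups of $F$. Hence $k\leq c\leq d$, and the total weight is at most $1$ by Theorem \ref{theo:key}. Lemma \ref{lem:generate} gives a filtration in $F_j$, by normal subgroups of $\C_j$, with $D^{K,t}_j\leq H_t$ for all $K$. Then
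\[
\log|H_t|=\sum_K\ell_K(H_t)\geq\sum_K\ell_K(D^{K,t}_j),
\]
so its volume is at least $v_j$.

\item The set $T$ is not empty by (\ref{eq:l3}). Fix $j\in T$ and put $\eta=(d-c)/(c|T|)$. We repeat the construction of item 1, but for the given type $K$ we assign to $D^{K,t}_j$ the weight $t+\eta$, for all $t\geq0$. The weights for the other types do not change.

If a non-trivial commutator $W$ has an entry $D^{K,t}$, then $W\leq D^{K,t}$, so its support lies in $T$ by item 3 of Lemma \ref{lem:reduced}. By Theorem \ref{theo:key} its old weight is at most $1-(d-c)/|T|=1-c\eta$. Hence its new weight is at most $1$, and Lemma \ref{lem:generate} applies again.

Now $H_t$ contains $D^{K,0}_j$ for $t\leq\eta$ and $D^{K,t-\eta}_j$ for $t>\eta$. Also $\ell_K(D^{K,0}_j)=\ell_K(F_j)\geq1$ by (\ref{eq:l2}). So the volume is at least $v_j+\eta$. Therefore $\rho(G)-v_j\geq\eta$, and we add over $j\in T$. \lqqd
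\end{enumerate}

Item 1 already gives $\log|F|\leq n\rho(G)$, which is enough for nilpotent codes. For the other codes we will show that the loss found in item 2 compensates for the index of $F$.

We need the following facts about the generalized Fitting subgroup $F^*$ of $\C$ \cite[Section 9A]{isaacs}. It contains its own centralizer in $\C$. It is the product of $F$ and of certain perfect normal subgroups $L$, one for each conjugacy class of components of $\C$. Each $L$ centralizes $F$, each $LF/F\cong L/Z(L)$ is a chief factor of $\C$, and $F^*/F$ is the direct product of these factors.

\begin{lemma}\label{lem:index}
Let $\lambda=\log|G|$. If $d\geq c(1+\lambda^2)$, then
\[
\log[\C:F]\leq\sum_{j=1}^n\big(\rho(G)-v_j\big).
\]
\end{lemma}
\textbf{Proof.-} Let $\mathcal K$ be the set of the types with $\ell_K(F^*)>0$. For $K\in\mathcal K$ put $T_K=\{j\;;\;\ell_K(\C_j)>0\}$. This set is not empty by (\ref{eq:l3}). For $j\in T_K$, the kernel $Q_j$ centralizes a chief factor of type $K$. Thus $Q_j\leq K$ and $[\C:K]\leq|G|$.

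Let $M$ be the intersection of the members of $\mathcal K$, and let $1=E^0<\dots<E^r=F^*$ be part of a chief series of $\C$. Then $[M,E^i]\leq E^{i-1}$. By (\ref{eq:comm}) and induction, $[\gamma_a(M),E^i]\leq E^{i-a}$, where $E^i=1$ for $i<0$. So $\gamma_r(M)$ centralizes $F^*$ and therefore lies in $F^*$. It follows that $\gamma_{2r}(M)=1$. Hence $M\leq F$ and
\begin{equation}\label{eq:index}
\log[\C:F]\leq|\mathcal K|\,\lambda .
\end{equation}

All the numbers $\rho(G)-v_j$ are non-negative. We claim that each $K\in\mathcal K$ satisfies
\begin{equation}\label{eq:gain}
\sum_{j\in T_K}\big(\rho(G)-v_j\big)\geq\frac{d-c}{c}\geq\lambda^2 .
\end{equation}
If $\ell_K(F)>0$, this follows from item 2 of Lemma \ref{lem:share}. Otherwise $K$ is the type of one of the factors $L/Z(L)$. Let $j$ be in the support of $L$. If $L\cap Q_j$ were not contained in $Z(L)$, we would have $L=(L\cap Q_j)Z(L)$ and then $L=[L,L]\leq Q_j$, which is false. So $L/Z(L)$ is a quotient of $L_j$, and $j\in T_K$.

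The group $L_j$ is perfect and non-trivial, while $F_j$ is nilpotent. Hence there is $z\in L_j$ outside $F_j$, and $z$ centralizes $F_j$. In the filtration of item 1 of Lemma \ref{lem:share}, replace $H_t$ by $H_t\langle z\rangle$ for $t\leq1$. The commutators do not change and the orders are at least doubled. Thus $\rho(G)\geq v_j+1$. The support of $L$ has at least $d$ positions, and (\ref{eq:gain}) follows.

By (\ref{eq:l1}), a position belongs to at most $\lambda$ of the sets $T_K$. Adding (\ref{eq:gain}) over $\mathcal K$ we obtain $\lambda\sum_j(\rho(G)-v_j)\geq|\mathcal K|\lambda^2$. Together with (\ref{eq:index}), this proves the lemma. \lqqd

\begin{theorem}\label{theo:main}
Let $G$ be a non-trivial finite group and let $b$ be given by (\ref{eq:b}). Every non-trivial group code $\C\leq G^n$ with minimum distance $d\geq b$ satisfies
\[
\log|\C|\leq(n-d+b)\,\rho(G).
\]
\end{theorem}
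\textbf{Proof.-} Delete $d-b$ positions. Since $b\geq1$, we obtain a code of the same order, with length $n'=n-d+b$ and distance at least $b$. Apply the preceding lemmas to this code, with $b$ in the place of $d$. If $G$ is nilpotent, the code equals $F$, and Lemma \ref{lem:share} gives $\log|\C|=\sum_jv_j\leq n'\rho(G)$. Otherwise Lemma \ref{lem:index} gives $\log|\C|=\sum_jv_j+\log[\C:F]\leq n'\rho(G)$. \lqqd

\begin{corollary}\label{cor:sharp}
For $b\leq d\leq n$, let $M_G(n,d)$ be the largest order of a code in $G^n$ with distance at least $d$.
\begin{enumerate}
\item If no prime smaller than $n$ divides $|G|$, then
\[
(n-d+1)\rho(G)\leq\log M_G(n,d)\leq(n-d+b)\rho(G).
\]
\item If the Sylow subgroups of $G$ have class at most $2$, then for every $d\geq b$
\[
\sup_{n\geq d}\frac{\log M_G(n,d)}n=\rho(G)=\max_{H\leq G\ {\rm nilpotent}}\tfrac12\log\big(|H||Z(H)|\big).
\]
\item Every $G$ satisfies $\alpha_G(\delta)\leq(1-\delta)\rho(G)$. If $G$ has prime exponent $p$ and class $c<p$, the two sides differ by at most $c\rho(G)/A(p)$.
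\end{enumerate}
\end{corollary}
\textbf{Proof.-} The upper bounds come from Theorem \ref{theo:main}. The lower bounds are Theorems \ref{theo:rs}, \ref{theo:rm} and \ref{theo:ag}, and the formula in item 2 is Lemma \ref{lem:center}. \lqqd

\begin{corollary}\label{cor:wshe}
A non-degenerate WSHE with output group $G^n$ and $d_{\rm free}\geq b$ has $\log|U|\leq n\rho(G)$. Moreover, for every $h$ with $|U|^h>|S|$,
\[
d_{\rm free}\leq nh+b-\frac{h\log|U|-\log|S|}{\rho(G)} .
\]
\end{corollary}
\textbf{Proof.-} We may assume that $U\neq1$. Apply Theorem \ref{theo:main} to the code of Lemma \ref{lem:block} to get the displayed inequality. Then divide by $h$ and let $h\rightarrow\infty$. \lqqd

For $G=\Z_p$, $U=\Z_p^k$, $S=\Z_p^m$ and $h=\lfloor m/k\rfloor+1$, this is the generalized Singleton bound of Rosenthal and Smarandache \cite{rosenthal}.

\begin{corollary}\label{cor:floor}
Consider a memoryless channel with input alphabet $G$ and output densities $f_g$, and suppose that $\beta=\min_{g,g'}\int\min(f_g,f_{g'})$ is positive. Then every group code over $G$ of rate greater than $\rho(G)$ has average block error probability at least $\frac12\beta^{\,b-1}$, for any length and any decoder.
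\end{corollary}
\textbf{Proof.-} By Theorem \ref{theo:main} there is a codeword $\bm w\neq1$ of weight at most $b-1$. For each codeword $\bm x$, the minimum of the output densities of $\bm x$ and $\bm x\bm w$ has integral at least $\beta^{\,b-1}$. So the error probabilities of these two codewords add up to at least $\beta^{\,b-1}$. Since $\bm x\mapsto\bm x\bm w$ permutes the code, it is enough to take the average over $\bm x$. \lqqd

The hypothesis $\beta>0$ holds for any finite signal set on the Gaussian channel. For instance, by Example \ref{ex:small}, reliable codes over the dihedral group of order $8$ carry at most two bits per symbol. Hence they cannot achieve the capacity of the 8-PSK Gaussian channel, a possibility raised in \cite{arpasi2020}, whenever that capacity exceeds two bits.

\section{Conclusions}

Theorem \ref{theo:main} bounds the size of every group code of distance at least $b$, over every finite group, with no hypothesis on information sets. It does so by extracting from the code one filtration at each position. Filtrations in turn produce codes, and this is the reason why the two sides meet in Corollary \ref{cor:sharp}. For a WSHE with output group $G^n$, Corollary \ref{cor:wshe} limits the information group, and Theorem \ref{theo:memory} shows that a controllable non-abelian code can obtain a large distance only from $n$, and not from the state group.

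Two questions remain open. The first is whether item 2 of Corollary \ref{cor:sharp}, with the value $\rho(G)$, holds for every fixed group with $c\geq3$. Our constructions do not give this in general, and a loss depending on the primes which divide $|G|$ may be unavoidable. The second is the best value of $b$ for groups which are not nilpotent, since we have not tried to optimize the constant in (\ref{eq:b}).

\begin{thebibliography}{99}

\bibitem{singleton} R. C. Singleton. Maximum distance $q$-nary codes. \emph{IEEE Trans. Inform. Theory}, 10:116--118, 1964.

\bibitem{loeliger} H.-A. Loeliger and T. Mittelholzer. Convolutional codes over groups. \emph{IEEE Trans. Inform. Theory}, 42:1660--1686, 1996.

\bibitem{arpasi} J. P. Arpasi. On the control of abelian group codes with information group of prime order. arXiv:1208.0805, 2012.

\bibitem{como} G. Como and F. Fagnani. The capacity of finite Abelian group codes over symmetric memoryless channels. \emph{IEEE Trans. Inform. Theory}, 55:2037--2054, 2009.

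\bibitem{forney} G. D. Forney, Jr. On the Hamming distance properties of group codes. \emph{IEEE Trans. Inform. Theory}, 38:1797--1801, 1992.

\bibitem{interlando} J. C. Interlando, R. Palazzo, Jr., and M. Elia. Group block codes over nonabelian groups are asymptotically bad. \emph{IEEE Trans. Inform. Theory}, 42:1277--1280, 1996.

\bibitem{handbook} V. V. Albert and P. Faist. Handbook of error-correcting codes. arXiv:2606.11484, 2026.

\bibitem{product} H. Randriambololona. An upper bound of Singleton type for componentwise products of linear codes. \emph{IEEE Trans. Inform. Theory}, 59:7936--7939, 2013.

\bibitem{isaacs} I. M. Isaacs. \emph{Finite Group Theory}. American Mathematical Society, 2008.

\bibitem{lazard} M. Lazard. Sur les groupes nilpotents et les anneaux de Lie. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 71:101--190, 1954.

\bibitem{chermak} A. Chermak and A. Delgado. A measuring argument for finite groups. \emph{Proc. Amer. Math. Soc.}, 107:907--914, 1989.

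\bibitem{greentao} B. Green and T. Tao. An arithmetic regularity lemma, an associated counting lemma, and applications. In \emph{An Irregular Mind}, pages 261--334. Springer, 2010.

\bibitem{hostkra} B. Host and B. Kra. \emph{Nilpotent Structures in Ergodic Theory}. American Mathematical Society, 2018.

\bibitem{tvz} M. A. Tsfasman, S. G. Vl\u{a}du\c{t}, and Th. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound. \emph{Math. Nachr.}, 109:21--28, 1982.

\bibitem{serre} J.-P. Serre. Sur le nombre des points rationnels d'une courbe alg\'ebrique sur un corps fini. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296:397--402, 1983.

\bibitem{khukhro} E. I. Khukhro. \emph{$p$-Automorphisms of Finite $p$-Groups}. Cambridge University Press, 1998.

\bibitem{bcct} J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.}, 17:1343--1415, 2008.

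\bibitem{lrs} L. C. Lau, R. Ravi, and M. Singh. \emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.

\bibitem{hn} H. Randriambololona. Harder--Narasimhan theory for linear codes (with an appendix on Riemann--Roch theory). \emph{J. Pure Appl. Algebra}, 223, 2019.

\bibitem{rosenthal} J. Rosenthal and R. Smarandache. Maximum distance separable convolutional codes. \emph{Appl. Algebra Engrg. Comm. Comput.}, 10:15--32, 1999.

\bibitem{arpasi2020} J. P. Arpasi. On the non-Abelian group code capacity of memoryless channels. \emph{Adv. Math. Commun.}, 14, 2020.

\end{thebibliography}

\end{document}
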